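\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde O}
\allowdisplaybreaks

\begin{document}
\title{Towards Understanding Why Wider Transformers\\ Learn Word Order More Slowly}
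\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal update parametrization ($\mu$P) is designed to make training independent of width, and wider $\mu$P transformers are expected to train at least as well as narrow ones. We prove that both expectations fail when the label depends on the order of the words and cannot be guessed from their counts. We study bidirectional transformers of any depth with rotary position embeddings, Gaussian hidden weights and a zero initial readout, with all weights trained by full-batch gradient descent. Each such task has a combinatorial \emph{order exponent} $k\ge1$. At width $d$, the loss stays at chance level for $\Omega(\log d)$ steps if $k=1$, and for $\widetilde\Omega(d^{(k-1)/2})$ steps if $k\ge2$. For attention-only models with enough layers and heads, on tasks whose inputs are rearrangements of one another, we prove matching upper and lower bounds up to constants. With any fixed weight decay the delay becomes permanent: a sufficiently wide transformer never fits the two sentences ``I prefer an apple to an orange'' and ``I prefer an orange to an apple''. A fixed position bias removes the plateau.
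\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} owe much of their success to scale. A standard tool for scaling them is the maximal update parametrization, or $\mu$P \citep{tp4,tp5}. It scales the weights, the learning rates and the attention logits so that every layer learns at a speed independent of the width. \citet{tp5} reported that, under $\mu$P, hyperparameters transfer across widths and wider models are better throughout training.

A separate line of theory studies how small transformers learn specific statistical models \citep{nichani,makkuva}. Within it, \citet{shicao} found an unexpected failure. Their one-layer transformer, started from zero, cannot learn a deterministic walk on a circle. Its attention is uniform, the average token says nothing about the label, and the gradient never breaks this symmetry. They observed a similar slowdown on a question about fruit preferences, attributed both to zero or small initialization, and left the theory of random initialization and of deeper models open. This raises a basic question: does the obstruction survive in a deep transformer whose hidden weights are random and of full size?

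In this paper we show that it does, and that it gets worse with width. Under $\mu$P the initial attention logits have size $d^{-1/2}$, and with rotary embeddings \citep[RoPE;][]{rope} position enters only through these logits. Increasing the width therefore moves the initialization toward the symmetric point found by Shi and Cao. It is known that this scaling makes the initial attention nearly uniform \citep{hron}. We determine the cost of this fact for training.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We define the order exponent $k$ of a task. For transformers of any depth, with feed-forward layers and normalization, we prove that the initial plateau lasts $\Omega(\log d)$ steps when $k=1$ and $\widetilde\Omega(d^{(k-1)/2})$ steps when $k\ge2$. The task is fixed, and only the model grows.
\item We prove that these exponents are sharp. Attention-only transformers with enough layers and heads leave the plateau after $\Theta(\log d)$ or $\Theta(d^{(k-1)/2})$ steps, on every task with $k\ge1$ whose inputs are rearrangements of one another.
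\item We show that weight decay makes the failure permanent at large width, on both examples of \citet{shicao}. With identical hyperparameters, one model can leave the plateau while much wider ones never do.
\item We show that adding a fixed position bias gives a width-independent decrease of the loss in the first step.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

We first describe the tasks, and then the model and its training.

\textbf{Word order tasks.} A task is a distribution of pairs $(X,y)$, where $X=(x_1,\dots,x_N)$ is a sequence over a finite vocabulary and $y\in[K]$. The last token is a query token $x_N=\star$ that occurs nowhere else. A finite training set is a special case. Let $\cX$ be the support of $X$, and define the centered label
\[
\bar y(X)=\big(\mathbb P(y=c\mid X)-1/K\big)_{c\in[K]}.
\]
We assume $\bar y\not\equiv0$. The \emph{bag} of $X$ is its multiset of tokens. In an \emph{anagram task}, all inputs have the same bag.

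A \emph{pattern} of weight $m\ge0$ is a list $P=(a_0;(r_1,a_1),\dots,(r_m,a_m))$ of tokens $a_u$ and distinct offsets $0<|r_u|<N$. We set $\chi_P(X,i)=1$ if $x_i=a_0$ and $x_{i+r_u}=a_u$ for all $u$, with all positions in $[N]$, and $\chi_P(X,i)=0$ otherwise. The count of $P$ is $\#_P(X)=\sum_i\chi_P(X,i)$.

\begin{definition}
Let $\cF_m$ be the space of functions on $\cX$ spanned by the products $\#_{P_1}\cdots\#_{P_q}$, $q\ge0$, whose patterns have total weight at most $m$. The \emph{order exponent} of the task is
\[
k=\min\{m:\ \EE[\bar y(X)F(X)]\ne0\text{ for some }F\in\cF_m\}.
\]
\end{definition}

The space $\cF_0$ consists of all functions of the bag. Thus $k\ge1$ exactly when the label is uniform given the bag, which formalizes the ``uninformative'' average of \citet{shicao}. The indicator of an input is the count of a pattern of weight $N-1$, so $k\le N-1$. Here are three anagram tasks.
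\begin{enumerate}[leftmargin=*]
\item \emph{Deterministic walks.} The input lists a whole number of clockwise laps around a circle of $K$ nodes, from a uniform start. The label is the next node. Here $k=1$.
\item \emph{Fruit preference.} The input is one of the two sentences in the abstract, with equal probabilities. The label is the preferred fruit, so $K=2$. Here $k=1$.
\item \emph{Sign of a permutation.} The input is a uniform ordering of $n\ge2$ distinct tokens, and the label is its sign. Here $k=\lfloor n/2\rfloor$ (Lemma~\ref{lem:sign}).
\end{enumerate}

\textbf{Transformer model.} The model has width $d$, $L$ layers, and $H$ heads per layer, each of even dimension $d_h=d/H$. The states start from token embeddings, $h_i=e_{x_i}\in\RR^d$. A layer with heads $g$ computes $n_i=\cN(h_i)$ and then
\begin{align*}
A_{g,ij}&=\la W_Q^gn_i,\ R_{j-i}W_K^gn_j\ra,\\
h_i&\leftarrow h_i+\textstyle\sum_gW_O^gW_V^g\sum_{j=1}^N[\cS(A_g)]_{ij}\,n_j,\\
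h_i&\leftarrow h_i+d^{-1/2}\,W_2\,\phi\big(\sqrt d\,W_1\cN(h_i)\big).
\end{align*}
Here $\cS$ is the row-wise softmax, $W_Q^g,W_K^g,W_V^g,(W_O^g)^\top\in\RR^{d_h\times d}$, and each layer has its own $W_1,W_2^\top\in\RR^{4d\times d}$. The RoPE matrix $R_r$ rotates coordinate pair $u=0,\dots,d_h/2-1$ by the angle $rb_0^{-2u/d_h}$, where $b_0>1$. The map $\cN$ is the identity or the RMS normalization $v\mapsto v/\sqrt{\|v\|^2+\varepsilon_0}$ with $\varepsilon_0>0$. The activation $\phi$ is smooth, $\phi(0)=0$, and each of its derivatives is bounded, as for GELU, SiLU and $\tanh$. The output is
\[
f_\theta(X)=Uh(X)\in\RR^K,\qquad h(X)=\cN(h_N)\text{ after the last layer}.
\]
The \emph{attention-only} model has $\phi=0$ and $\cN$ equal to the identity.

\textbf{Training.} All entries of the embeddings and hidden matrices start as independent $N(0,1/d)$ variables. The readout starts at $U=0$, an option recommended by \citet{tp5}. We train all weights on the cross-entropy loss:
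\begin{equation}\label{eq:gd}
\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\cL(\theta^{(t)}),\qquad \cL(\theta)=-\EE\log[\cS(f_\theta(X))]_y .
\end{equation}
This is $\mu$P in coordinates where the states have norm of order one. For the usual variables $\sqrt d\,h_i$, $\sqrt d\,e_a$ and $U/\sqrt d$, the attention logits carry the factor $1/d$, and the input, hidden and output learning rates are $\eta d$, $\eta$ and $\eta/d$ \citep[Table~3]{tp5}. The initial loss is the chance level $\log K$.

We fix the task and $L,H,\phi,\cN,b_0$, and let $d\to\infty$. Constants $c,C>0$ may depend on these fixed objects and may change from line to line. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\tO,\widetilde\Omega$ hide powers of $\log d$.

\section{Main Results}\label{sec:results}

Define the time scales
\[
\cT_1(d)=\log d,\qquad \cT_k(d)=d^{(k-1)/2}\quad(k\ge2).
\]
The first theorem applies to every model of Section~\ref{sec:setup}.

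\begin{theorem}\label{thm:lower}
Suppose that the task has order exponent $k\ge1$. There are $\eta_0,c,C>0$ such that for $0<\eta\le\eta_0$, with probability $1-o(1)$,
\[
\max_{X\in\cX}\|f_{\theta^{(t)}}(X)\|\le d^{-1/4}\quad\text{whenever}\quad
\eta t\le\begin{cases}c\,\cT_1(d),&k=1,\\ \cT_k(d)/\log^Cd,&k\ge2.\end{cases}
\]
During this period every predicted probability is $1/K+o(1)$ and the loss is $\log K+o(1)$.
\end{theorem}

For example, on the sign of a permutation of six tokens, the number of steps is at least almost linear in the width. For ten tokens it is at least almost quadratic. No fixed number of extra layers or heads improves these exponents. In the infinite-width limit at fixed training time, the loss does not move on any task with $k\ge1$.

The second theorem gives the length of the plateau up to constants. Let
\[
T_\delta=\min\{t:\ \cL(\theta^{(t)})<\log K-\delta\}.
\]

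\begin{theorem}\label{thm:sharp}
Consider the attention-only model and a task of order exponent $k\ge1$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the task is an anagram task and $H\lfloor L/(k+1)\rfloor\ge2^k|\cX|$;
\item $\EE[\bar y(X)\one\{x_j=a\}]\ne0$ for some $j$ and $a$ (so $k=1$), and $L,H\ge1$ are arbitrary.
\end{enumerate}
Then there are $\eta_0,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ and $\epsilon>0$ there is $C$ such that, for $0<\eta\le\eta_0$ and all large $d$, with probability at least $1-\epsilon$,
\[
C^{-1}\cT_k(d)\le\eta T_\delta\le C\,\cT_k(d).
\]
\end{theorem}

The size condition in (a) does not involve $d$, and we have not optimized it. Since the sign task realizes every $k\ge1$, none of the exponents in Theorem~\ref{thm:lower} can be improved. The proofs have three main steps. Write $\sigma=d^{-1/2}$.

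\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item We expand the network in powers of its attention logits. Each power gives access to one relative offset, so the $m$-th term lies in $\cF_m$. The terms with $m<k$ are uncorrelated with the label. Within distance $\sigma$ of the initialization, the loss can therefore decrease by only $\tO(\sigma^{k+1})$. Gradient descent needs time $\widetilde\Omega(\sigma^2/\sigma^{k+1})$ to cross such a region.
\item For the attention-only model, the loss is a fixed analytic function of finitely many inner products. We show that generic small logits realize all of $\cF_k$. This forces the loss to decrease by $\Omega(\sigma^{k+1})$ within time $\sigma^{1-k}$.
\item It remains to rule out a second, longer plateau. The leading Taylor term is not enough here, because the cross-entropy also penalizes features of order below $k$, and for large $k$ these penalties dominate. We use an Euler-type inequality for analytic functions, which holds wherever the loss is below chance near the symmetric point. It shows that the escape keeps accelerating.
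\end{enumerate}

\section{Permanent Failure under Weight Decay}\label{sec:decay}

Theorem~\ref{thm:sharp}(b) covers deterministic walks and fruit preference. Random initialization does break their symmetry, after $\Theta(\log d)$ steps. Such a delay may look harmless. With weight decay, however, the weights shrink while the model waits. Consider the update
\begin{equation}\label{eq:wd}
\theta^{(t+1)}=(1-\eta\lambda)\theta^{(t)}-\eta u_t,\qquad \|u_t\|\le C_u\max_{s\le t}\|\nabla\cL(\theta^{(s)})\|.
\end{equation}
This includes gradient descent and momentum. It also includes full-batch AdamW when its stability constant $\varepsilon_A>0$ is scaled with the gradient entries, as in \citet{tp4b}. In our coordinates that step is $u_t=\varsigma\hat m_t/(\sqrt{\hat v_t}+\varsigma\varepsilon_A)$, with $\varsigma=1/d$ for hidden matrices and $\varsigma=d^{-1/2}$ otherwise. As $\hat m_t$ is an average of past gradients, $C_u=1/\varepsilon_A$ works.

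\begin{theorem}\label{thm:decay}
Consider any model of Section~\ref{sec:setup}, trained by \eqref{eq:wd}. There are $\eta_0,C>0$ such that in each of the following cases, with probability $1-o(1)$,
\[
\sup_{t\ge0}\ \max_{X\in\cX}\|f_{\theta^{(t)}}(X)\|\le d^{-1/4}.
\]
\begin{enumerate}[leftmargin=*]
\item $k\ge1$, and $\eta,\lambda,C_u>0$ are any fixed numbers with $\eta\lambda<1$.
\item $k\ge2$, $u_t=\nabla\cL(\theta^{(t)})$, $0<\eta\le\eta_0$, and $d^{-(k-1)/4}\log^Cd\le\lambda\le1$.
\end{enumerate}
\end{theorem}

In the first case the width required by our proof is at least exponential in $C_u/\lambda$. In the second it is polynomial in $1/\lambda$. Combining the positive and negative results gives a reversal of ``wider is better''.

\begin{corollary}\label{cor:worse}
Assume the setting of Theorem~\ref{thm:sharp}, and fix $\epsilon>0$. There are $\eta,\lambda>0$ and a width $d_1$ such that gradient descent with weight decay $\lambda$ reaches a loss below $\log K-\delta_0$ with probability at least $1-\epsilon$ at width $d_1$, and with probability tending to zero as $d\to\infty$.
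\end{corollary}

\section{Beyond Rotary Embeddings}

Our analysis suggests a remedy: the positional signal should not vanish with the width. A fixed bias of the ALiBi type \citep{alibi} is enough, and it leaves the $\mu$P scaling unchanged.

\begin{proposition}\label{prop:bias}
Suppose that $\phi$ is not a polynomial, and add $-|i-j|\log2$ to the attention logits of the first layer. For every task there are $c,\eta_0>0$ such that for $0<\eta\le\eta_0$, with probability $1-o(1)$,
\[
\cL(\theta^{(1)})\le\log K-c\eta .
\]
\end{proposition}

The constant $c$ depends on the task but not on the width. The width dependence in Theorem~\ref{thm:lower} thus comes from the way position enters the model.

\section{Conclusion}

The uninformative average is an obstruction for deep, randomly initialized transformers. Under $\mu$P with RoPE it causes a plateau whose length diverges with the width, at a rate set by the order exponent of the task. Weight decay can make the plateau infinite, and a fixed position bias removes it.

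Our results assume bidirectional attention, a fixed number of heads, a zero initial readout, exactly balanced labels and full-batch gradients. Causal masks and gradient noise can also break the symmetry. The lower bounds concern the loss and the predicted probabilities, and say nothing about the largest coordinate of a vanishing output vector. Theorem~\ref{thm:sharp} determines when the plateau ends, and does not assert convergence to the minimum loss. A matching upper bound with feed-forward layers or normalization remains open.

\appendix

\section{Additional Related Work}

\noindent\textbf{Wide transformers.} \citet{hron} observed that $1/d$ attention reduces to average pooling at initialization. \citet{bordelon} argued that this scaling is needed for a stable feature-learning limit in the head dimension, and noted that attention stays uniform in one joint limit of width and depth. Their training time is fixed. \citet{wen} showed that, at short horizons, wider is not reliably better because the leading finite-width correction is a centered fluctuation. The gap in Corollary~\ref{cor:worse} is systematic and of constant size.

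\noindent\textbf{Information exponents and saddle escape.} The order exponent is modeled on the information exponent of \citet{benarous}, which \citet{arnaboldi} extended to sequence models. There the slowdown comes from the input dimension. Plateaus also arise when the weights are initialized at a small scale \citep{saxe,rawal}. In our setting both the task and the size of the hidden weights are fixed. Plateaus in transformer training are studied empirically by \citet{gopalani} and in a reduced one-layer model by \citet{yuksel}.

\noindent\textbf{Techniques.} The expansion of an attention-only transformer into paths is due to \citet{elhage}. The bound on trajectory length from the \L ojasiewicz inequality follows \citet{absil}. Lemma~\ref{lem:euler} is a one-sided variant of the curve-selection estimates used by \citet{kmp}.

\section{Gradient Calculation}

Throughout, $\sigma=d^{-1/2}$. Define the gain $G=\log K-\cL$ and the matrix $\Gamma(\theta)=\EE[\bar y(X)h(X)^\top]$. Then
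\begin{equation}\label{eq:gain}
G=\la U,\Gamma\ra-\EE\,\psi(Uh(X)),\qquad \psi(f)=\log\Big(\frac1K\sum_ce^{f_c}\Big)-\frac1K\sum_cf_c .
\end{equation}
We have $\psi(0)=0$, $\nabla\psi(0)=0$ and $0\preceq\nabla^2\psi\preceq I$.

Let $|\theta|_\op$ be the largest operator norm among the weight matrices and embedding vectors, and let $\cB=\{|\theta|_\op\le5\}$. By the standard norm bound for Gaussian matrices, $|\theta^{(0)}|_\op\le4$ with probability $1-o(1)$. We work on this event.

It is useful to treat the logits as free variables. For an input $X$ and an array $B=(B_{g,ij})$, run the network with $\cS(B_g)$ in place of $\cS(A_g)$. Write $h(\theta,B)$ for its final feature and $A(\theta,B)$ for the logits computed from its states. The states of this \emph{free network} do not depend on any $W_Q^g$. Each layer of $A(\theta,B)$ depends only on earlier layers of $B$. Hence the equation
\begin{equation}\label{eq:tau}
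B(\tau)=\tau A(\theta,B(\tau)),\qquad 0\le\tau\le1,
\end{equation}
has a unique solution, smooth in $\tau$. It describes the network with all logits multiplied by $\tau$, and $\tau=1$ is the actual model. Put $\omega(\theta)=\max_X\|A(\theta,0)\|$.

\begin{lemma}\label{lem:grad}
The following hold on $\cB$.
\begin{enumerate}[leftmargin=*]
\item All states have norm at most $C|\theta|_\op$, and $\|\nabla^2\cL\|_\op\le C(1+\sqrt d\,\|U\|)$. For the attention-only model, $\|\nabla^2\cL\|_\op\le C$.
\item The function $\omega$ is $C$-Lipschitz, and $\|B(\tau)\|\le C\omega(\theta)$.
\item $\|\nabla_U\cL\|\le\|\Gamma\|+C\|U\|$, and the gradient in the other weights has norm at most $C\|U\|$.
\item If $k\ge1$, then $\|\nabla\cL\|\le C|\theta|_\op\,(\|U\|+\omega(\theta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
On bounded sets, matrix-vector products, inner products, $\cS$ and $\cN$ have derivatives of each order bounded independently of $d$. The map $v\mapsto\sigma\phi(v/\sigma)$ fixes $0$, and its first two derivatives are bounded by $C$ and $C\sqrt d$. The chain rule therefore bounds the first two derivatives of $h(X)$ in $\theta$ by $C$ and $C\sqrt d$, or by $C$ when $\phi=0$. With \eqref{eq:gain} this gives claims 1 and 3. Likewise $A(\theta,B)$ is Lipschitz in both arguments, and claim 2 follows by induction over layers.

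For claim 4, $h(\theta,0)$ depends only on the bag, so it is uncorrelated with $\bar y$. The derivative of $h(\theta,B)$ in $B$ has norm at most $C|\theta|_\op$, since each term contains a factor $W_O^g$. Thus $\|\Gamma\|\le C|\theta|_\op\omega(\theta)$. Next, each residual update is a product of at least two factors of size $O(|\theta|_\op)$, so its derivative in $\theta$ is $O(|\theta|_\op)$. Up to this error, the derivative of $h(X)$ is $\delta\theta\mapsto\cN'(0)\delta e_\star$, which does not depend on $X$. Since $\EE\bar y=0$, the derivative of $\Gamma$ is $O(|\theta|_\op)$. Finally, the gradient of $\psi(Uh)$ has norm at most $C\|Uh\|\le C|\theta|_\op\|U\|$.
\end{proof}

Along gradient descent \eqref{eq:gd}, write
\[
G_t=G(\theta^{(t)}),\qquad \gamma_t=\|\nabla\cL(\theta^{(t)})\|,\qquad \ell_t=\eta\sum_{s<t}\gamma_s .
\]
Thus $G_0=0$, and $\ell_t$ is the length of the trajectory. If $G_{s+1}-G_s\ge\eta\gamma_s^2/2$ for all $s<t$, the Cauchy--Schwarz inequality gives
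\begin{equation}\label{eq:energy}
\ell_t^2\le2\eta t\,G_t .
\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}

The first lemma relates powers of the logits to weights of patterns.

\begin{lemma}\label{lem:graded}
For any weights, every coordinate of the coefficient of $\tau^m$ in the Taylor series of $h(\theta,B(\tau))$ at $0$ belongs to $\cF_m$. This remains true if the logits are $\tau\,n_i^\top Z_{g,j-i}n_j$ for arbitrary matrices $Z_{g,r}$, and the value maps are arbitrary linear maps.
\end{lemma}

\begin{proof}
Let $\cR_m$ be the span of the functions $(X,i)\mapsto\chi_P(X,i)F(X)$, where $P$ has weight $p\le m$ and $F\in\cF_{m-p}$. The space $\cR_0$ consists of all functions of $x_i$ and the bag. Let $\cP_m$ be the span of
\[
\rho(X,i)\rho'(X,j)\quad(p+p'\le m),\qquad \one\{j-i=r\}\rho(X,i)\rho'(X,j)\quad(p+p'\le m-1),
\]
where $\rho\in\cR_p$ and $\rho'\in\cR_{p'}$.

Two patterns with the same root either conflict or merge, and merging does not increase the total weight. Hence $\cR_p\cR_{p'}\subset\cR_{p+p'}$, and it follows that $\cP_p\cP_{p'}\subset\cP_{p+p'}$. Summing over $j$ maps $\cP_m$ into $\cR_m$. For generators of the first kind, this holds because $\sum_j\rho'(X,j)\in\cF_{p'}$. For the second kind, $\chi_P(X,i)\chi_{P'}(X,i+r)$ is zero or the indicator of one pattern, whose weight exceeds the sum of the two weights by at most one.

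Call a Taylor series \emph{graded} if its $m$-th coefficient has coordinates in $\cR_m$, or in $\cP_m$ for a function of two positions. The embeddings are graded, and sums and products of graded series are graded. A smooth map applied to a graded state gives a graded state, because its derivatives at the constant term lie in $\cR_0$. This covers $\cN$ and the feed-forward layers.

If the $n_i$ are graded, so are the logits $\sum_r\tau\one\{j-i=r\}n_i^\top Z_{g,r}n_j$: the factor $\tau$ pays for the offset indicator. They have no constant term, so their exponentials are graded. The row sums of the exponentials are graded with constant term $N$, and so their reciprocals are graded. Hence the attention output is graded. By induction all states are graded. Finally, $\chi_P(X,N)$ equals $\#_P(X)$ if $a_0=\star$, and is zero otherwise.
\end{proof}

The feed-forward layers do not have width-independent higher derivatives, so the Taylor remainder needs a separate argument.

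\begin{lemma}\label{lem:key}
With probability $1-o(1)$, for all $\kappa\in[0,1]$ and all $\theta$ with $\|\theta-\kappa\theta^{(0)}\|\le\sigma$,
\[
\omega(\theta)\le C\sigma\log d,\qquad \|\Gamma(\theta)\|=\tO(\sigma^k).
\]
\end{lemma}

\begin{proof}
Since $\|\theta^{(0)}\|\le C\sqrt d$, it suffices to treat a grid of $O(d)$ values of $\kappa$ and the balls $\|\theta-\bar\theta\|\le2\sigma$, where $\bar\theta=\kappa\theta^{(0)}$. Let $\partial^\nu$ denote partial derivatives in $B$ of order $|\nu|\le k$. A bar denotes evaluation in the free network at $(\bar\theta,0)$.

Each initial matrix $W_1$ is independent of its input $\bar n$ and of the derivatives $\partial^\nu\bar n$. Each initial $W_Q^g$ is independent of all barred states and of $W_K^g$. Gaussian tails and a union bound over polynomially many events give, with probability $1-o(1)$,
\begin{align}
\|W_1\partial^\nu\bar n\|_\infty&\le\sigma\log d\,\|\partial^\nu\bar n\|,\label{eq:g1}\\
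|\la W_Q^g\partial^\nu\bar n_i,R_{j-i}W_K^g\partial^{\nu'}\bar n_j\ra|&\le C\sigma\log d\,\|\partial^\nu\bar n_i\|\,\|\partial^{\nu'}\bar n_j\|,\label{eq:g2}
\end{align}
for all grid values, inputs and indices. The case $\nu=\nu'=0$ and Lemma~\ref{lem:grad} give the bound on $\omega$.

\emph{Derivatives of the free network.} We claim that for $\|B\|\le\sigma\log^2d$, every state $v$ satisfies
\begin{equation}\label{eq:jets}
\|\partial^\nu\bar v\|=\tO(1),\qquad \|\partial^\nu v(\theta,B)-\partial^\nu\bar v\|=\tO(\sigma).
\end{equation}
This holds for the embeddings. It is preserved by linear layers, normalization and attention averaging, whose derivatives are bounded independently of $d$.

For a feed-forward layer let $w=\sqrt d\,W_1n$. By \eqref{eq:g1} and induction,
\[
\|\partial^\nu\bar w\|_\infty=\tO(1),\qquad \|\partial^\nu w-\partial^\nu\bar w\|=\tO(1).
\]
In particular $\|\partial^\nu w\|_\infty=\tO(1)$. The derivative $\partial^\nu\phi(w)$ is a sum of coordinatewise products of the form $\phi^{(j)}(w)\,\partial^{\nu_1}w\cdots\partial^{\nu_j}w$. Each barred product has Euclidean norm $\tO(\sqrt d)$. Replacing its factors one at a time changes it by $\tO(1)$ in Euclidean norm. Multiplying by $\sigma$ proves \eqref{eq:jets}. The Leibniz rule and \eqref{eq:g2} now give
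\begin{equation}\label{eq:Ajets}
\|\partial^\nu A(\theta,B)\|=\tO(\sigma),\qquad \|\partial^\nu h(\theta,B)\|=\tO(1).
\end{equation}

\emph{Derivatives in $\tau$.} By Lemma~\ref{lem:grad}, $B(\tau)$ lies in the range where \eqref{eq:Ajets} holds. We show by induction over layers that $\partial_\tau^mB=\tO(\sigma^m)$ for $1\le m\le k$. If this holds for earlier layers, the chain rule and \eqref{eq:Ajets} give $\partial_\tau^j[A(\theta,B(\tau))]=\tO(\sigma^{j+1})$ in the current layer, for $0\le j\le k$. Then \eqref{eq:tau} gives
\[
\partial_\tau^mB=\tau\,\partial_\tau^m[A]+m\,\partial_\tau^{m-1}[A]=\tO(\sigma^m).
\]
It follows that $\partial_\tau^k[h(\theta,B(\tau))]=\tO(\sigma^k)$ on $[0,1]$. Thus $h(X)$ differs by $\tO(\sigma^k)$ from its Taylor polynomial of degree $k-1$ evaluated at $\tau=1$. That polynomial is uncorrelated with $\bar y$ by Lemma~\ref{lem:graded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
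First let $k=1$ and put $\omega_0=\omega(\theta^{(0)})\le C\sigma\log d$. While $\ell_t\le1$, Lemma~\ref{lem:grad} gives $\gamma_t\le C(\ell_t+\omega_0)$. Hence $\ell_t+\omega_0\le e^{C\eta t}\omega_0\le d^{-1/3}$ for $\eta t\le c\log d$. The claim follows from $\|f\|\le C\|U\|\le C\ell_t$.

Now let $k\ge2$, and let $t_*$ be the first time with $\ell_t>\sigma/2$. For $t<t_*$, Lemmas~\ref{lem:grad} and~\ref{lem:key} give $\gamma_t\le C\sigma$. For small $\eta_0$, the trajectory up to $t_*$ therefore stays within distance $\sigma$ of $\theta^{(0)}$. In this ball $\|U\|\le\sigma$, so $\|f\|\le C\sigma$ and the Hessian is bounded by a constant. The descent lemma applies, and so does \eqref{eq:energy}. If $t_*<\infty$, then $G\le\|U\|\|\Gamma\|$ gives
\[
\sigma^2/4\le2\eta t_*G_{t_*}\le\eta t_*\,\tO(\sigma^{k+1}).
\]
Hence $\eta t_*=\widetilde\Omega(\sigma^{1-k})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

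\subsection{Reduction to a fixed analytic function}

A \emph{path} $\pi=(a;g_1,\dots,g_q)$, $q\ge0$, consists of a token and heads in strictly increasing layers. Let $\one_a\in\{0,1\}^N$ mark the positions of $a$, and set
\[
u_\pi=W_O^{g_q}W_V^{g_q}\cdots W_O^{g_1}W_V^{g_1}e_a,\qquad
c_\pi=\cS(A_{g_q})\cdots\cS(A_{g_1})\one_a .
\]
In the attention-only model, $h_i=\sum_\pi[c_\pi]_iu_\pi$, where the sum is over paths through the layers applied so far. For $|r|<N$, for paths $\pi,\pi'$ below the layer of $g$, and for all paths $\pi''$, define
\[
\alpha_{g,r,\pi,\pi'}=\la W_Q^gu_\pi,R_rW_K^gu_{\pi'}\ra,\qquad \beta_{\pi''}=Uu_{\pi''},\qquad z(\theta)=(\alpha,\beta).
\]
Then $A_{g,ij}=\sum_{\pi,\pi'}[c_\pi]_i[c_{\pi'}]_j\alpha_{g,j-i,\pi,\pi'}$. By induction over layers, the vector $\Phi(\alpha)=([c_\pi]_N)_\pi$ depends only on $X$ and $\alpha$, and is analytic in $\alpha$. Viewing $\beta$ as a matrix with columns $\beta_\pi$, we get $f_\theta=\beta\Phi(\alpha)$. Hence
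\[
G(\theta)=\cG(z(\theta)),\qquad \cG(\alpha,\beta)=\EE\la\bar y,\beta\Phi(\alpha)\ra-\EE\,\psi(\beta\Phi(\alpha)).
\]
Neither $\cG$ nor the dimension of $z$ depends on $d$. The function $\cG$ is analytic and is concave in $\beta$. Let $\Phi_m$ be the homogeneous part of degree $m$ of $\Phi$ at $0$. Scaling $\alpha$ by $\tau$ scales all logits by $\tau$. By Lemma~\ref{lem:graded}, applied with one state coordinate per path, the coordinates of $\Phi_m(\alpha)$ lie in $\cF_m$. Therefore
\begin{equation}\label{eq:Gupper}
\cG(0)=0,\qquad\nabla\cG(0)=0,\qquad \cG(z)\le C\|z\|^{k+1}\quad(\|z\|\le1).
\end{equation}

Let $J(\theta)$ be the Jacobian of $z$. It is bounded and Lipschitz on $\cB$, uniformly in $d$. Put $M=J(\theta^{(0)})J(\theta^{(0)})^\top$.

\begin{lemma}\label{lem:init}
With probability $1-o(1)$, we have $cI\preceq M\preceq CI$. Also, given all weights except the $W_Q^g$, the vector $\alpha(\theta^{(0)})/\sigma$ is a centered Gaussian, and with probability $1-o(1)$ its covariance lies between $cI$ and $CI$.
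\end{lemma}

\begin{proof}
Condition on one matrix at a time. Each inner product below then has conditional variance $O(1/d)$. By induction over layers, the Gram matrix of the $u_\pi$ converges in probability to the diagonal matrix with entries $H^{-q}$, where $q$ is the number of heads of $\pi$. Similarly,
\[
\la R_rW_K^gu_\pi,R_{r'}W_K^gu_{\pi'}\ra=\frac{\la u_\pi,u_{\pi'}\ra}{H}\int_0^1\cos\big((r-r')b_0^{-x}\big)\,dx+o(1).
\]
The matrix of these integrals is positive definite, since its quadratic form is $\int_0^1|\sum_rv_re^{\mathrm irb_0^{-x}}|^2dx$.

The gradient of $\alpha_{g,r,\pi,\pi'}$ in $W_Q^g$ is $(R_rW_K^gu_{\pi'})u_\pi^\top$. These gradients do not depend on any query matrix. By the above, their Gram matrix has a positive definite limit, and it is the conditional covariance of $\alpha/\sigma$. The gradients of the entries of $\beta$ in $U$ also have a positive definite limiting Gram matrix. Since $\alpha$ does not depend on $U$, and $\beta$ does not depend on the query matrices, $M$ dominates the direct sum of these two Gram matrices.
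\end{proof}

\subsection{Generic small logits admit a useful readout}

\begin{lemma}\label{lem:readout}
Under (a) or (b) there is a polynomial $\Delta\ge0$, not identically zero, with the following property. For every $R$ there are $c_R,C_R>0$ such that, for large $d$, if $\|\hat\alpha\|\le R$ and $\Delta(\hat\alpha)\ge1/R$, then
\[
\cG(\sigma\hat\alpha,\beta')\ge c_R\sigma^{k+1}\quad\text{for some }\beta'\text{ with }\|\beta'\|\le C_R\sigma .
\]
\end{lemma}

\begin{proof}
\emph{One head detects one pattern.} Let $P$ have weight $m\in[1,N-1]$. Using entries of $\alpha$ whose paths contain no heads, we can give a head the logits
\begin{equation}\label{eq:patlogit}
A_{ij}=\sum_{u=1}^mt_u\one\{x_i=a_0,\ x_j=a_u,\ j-i=r_u\}.
\end{equation}
Row $i$ of $\cS(A)$ depends on all the $t_u$ only if $\chi_P(X,i)=1$. In that case its entries are
\[
\frac{1+\sum_u(e^{t_u}-1)\one\{j=i+r_u\}}{N+\sum_u(e^{t_u}-1)}.
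\]
Differentiating gives $\partial_{t_1}\cdots\partial_{t_m}\cS(A)|_{t=0}=(-1)^{m-1}(m-1)!\,N^{-m}E_P$, where
\[
[E_Pv]_i=\chi_P(X,i)\Big(\sum_uv_{i+r_u}-\frac mN\sum_jv_j\Big).
\]
Since $m/N$ is not an integer, $E_P\one_\star$ is a nonzero constant multiple of $\chi_P$.

\emph{Case (b).} Take $P=(\star;(j-N,a))$ in a head $g$. By the computation above, the coordinate $(\star;g)$ of $\Phi_1$ is a nonzero multiple of $\one\{x_j=a\}$. So $Y(\alpha)=\EE[\bar y\,\Phi_1(\alpha)^\top]$ is not identically zero. Let $\Delta=\|Y\|^2$ and $\beta'=\xi\sigma Y(\hat\alpha)$. Then
\[
\cG(\sigma\hat\alpha,\beta')\ge\xi\sigma^2/R-C_R(\xi^2\sigma^2+\sigma^3),
\]
and a small constant $\xi>0$ proves the claim.

\emph{Case (a): a chain of heads detects a product.} Counts of weight zero are now constants. Let $F=\#_{P_1}\cdots\#_{P_q}$ have positive weights with sum $m\le k$, and put
\[
\widetilde F=\one^\top E_{P_q}\cdots E_{P_1}\one_\star .
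\]
Expand the operators $E_{P_2},\dots,E_{P_q}$. Choosing the averaging term in all of them gives a nonzero multiple of $F$. Every other choice attaches the root of some pattern to a point of the next one. It gives zero or a multiple of a product with fewer than $q$ factors and total weight at most $m$. By induction on $q$, the functions $\widetilde F$ of weight $m$ span $\cF_m$ modulo $\cF_{m-1}$. Choose a basis of this quotient among them for each $1\le m\le k$. This selects fewer than $|\cX|$ functions in total.

For each selected $\widetilde F$, consider a chain of $q+1$ heads in increasing layers. The first $q$ have the logits \eqref{eq:patlogit} for $P_1,\dots,P_q$, with $m$ variables in total. The last has zero logits. The path from $\star$ through the chain gives a coordinate $\Xi(t_1,\dots,t_m)$ of $\Phi$. Its mixed derivative in all $m$ variables at $0$ is $c'\widetilde F$ with $c'\ne0$. Hence
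\begin{equation}\label{eq:diff}
\sum_{I\subset[m]}(-1)^{m-|I|}\,\Xi(\tau\one_I)=c'\tau^m\widetilde F+O(\tau^{m+1}).
\end{equation}
The size condition in (a) provides a disjoint chain for every pair $(\widetilde F,I)$. Give this chain the parameters $t=\one_I$, and set all other entries of $\alpha$ to zero. Call the resulting vector $\alpha^\circ$.

\emph{Case (a): from one vector to generic vectors.} In $L^2(\cX)$, let $\Pi_m$ be the orthogonal projection onto the complement of $\cF_{m-1}$ in $\cF_m$, where $\cF_{-1}=\{0\}$. Define a linear map into $\cF_k$ by
\[
\Lambda(\alpha)w=\sum_{m=0}^k\Pi_m\la w,\Phi_m(\alpha)\ra .
\]
At $\alpha^\circ$, the combination \eqref{eq:diff} gives a vector $w$ whose image has component $c'\Pi_m\widetilde F$ at level $m$ and zero at lower levels. The path $(\star)$ gives the constant $1$. So $\Lambda(\alpha^\circ)$ is onto, and the polynomial $\Delta=\det(\Lambda\Lambda^*)$ is not identically zero.

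Since $\Pi_m\Phi_j=0$ for $j<m$,
\[
\sum_{m=0}^k\sigma^{-m}\Pi_m\la w,\Phi(\sigma\hat\alpha)\ra=\Lambda(\hat\alpha)w+O(\sigma\|w\|).
\]
For the allowed $\hat\alpha$ and large $d$, the left side therefore has a right inverse of norm at most $C_R$. Choose a class $c$ with $\Pi_k\bar y_c\ne0$, and a bounded $w$ that the left side maps to $\Pi_k\bar y_c$. The part of $\Phi(\sigma\hat\alpha)$ orthogonal to $\cF_k$ is $O(\sigma^{k+1})$, so
\[
\la w,\Phi(\sigma\hat\alpha)\ra=\sigma^k\Pi_k\bar y_c+O(\sigma^{k+1}).
\]
Let $\beta'$ have row $c$ equal to $\sigma w^\top$, and other rows zero. Then $\cG(\sigma\hat\alpha,\beta')=\sigma^{k+1}\EE(\Pi_k\bar y_c)^2+O(\sigma^{k+2})$.
\end{proof}

\subsection{Training dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Work on the event of Lemma~\ref{lem:init}. Set
\[
\zeta_t=M^{-1/2}z(\theta^{(t)}),\qquad \widetilde\cG(\zeta)=\cG(M^{1/2}\zeta),\qquad s_t=\|\zeta_0\|+\ell_t .
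\]
The matrix $M^{-1/2}J(\theta^{(0)})$ has orthonormal rows, and $J$ is Lipschitz. So there are small constants $\bar s,\eta_0$ such that, whenever $s_t\le\bar s$ and $\eta\le\eta_0$,
\begin{gather}
\|\zeta_t\|\le(1+Cs_t)s_t,\qquad \gamma_t=(1+O(s_t))\|\nabla\widetilde\cG(\zeta_t)\|\le Cs_t,\qquad s_{t+1}\le1.1s_t,\label{eq:white}\\
\zeta_{t+1}=\zeta_t+\eta\nabla\widetilde\cG(\zeta_t)+O(\eta s_t^2),\qquad 0.99\,\eta\gamma_t^2\le G_{t+1}-G_t\le2\eta\gamma_t^2 .\label{eq:descent}
\end{gather}
After decreasing $\bar s$, Lemmas~\ref{lem:loj} and~\ref{lem:euler} and the bound \eqref{eq:Gupper} also give
\begin{equation}\label{eq:two}
\gamma_t\ge c\,G_t^{\vartheta},\qquad\text{and, if }k\ge2,\quad s_t\gamma_t\ge2.9\,G_t,
\end{equation}
where $\vartheta\in[1/2,1)$. For the second inequality we used $\la z,\nabla\cG\ra=\la\zeta,\nabla\widetilde\cG\ra$ and $\|z\|\|\nabla\cG\|\le C\|\zeta\|\|\nabla\widetilde\cG\|$.

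\textbf{Step 1: these estimates hold until the plateau ends.} By \eqref{eq:descent} and \eqref{eq:two},
\[
G_{t+1}^\vartheta\le G_t^\vartheta+(2\eta\gamma_t^2)^\vartheta\le C\gamma_t .
\]
When $\gamma_t>0$, this gives
\[
\eta\gamma_t\le C(G_{t+1}-G_t)G_{t+1}^{-\vartheta}\le C\big(G_{t+1}^{1-\vartheta}-G_t^{1-\vartheta}\big).
\]
Summing, we obtain
\begin{equation}\label{eq:length}
\ell_{t+1}\le C\,G_{t+1}^{1-\vartheta}\qquad\text{whenever }s_t\le\bar s .
\end{equation}
Choose $\delta_0$ with $C\delta_0^{1-\vartheta}\le\bar s/2$. If $\|\zeta_0\|\le\bar s/2$, induction gives $s_t\le\bar s$ for all $t<T_{\delta_0}$. Note that $\eta_0$ and $\delta_0$ do not depend on $\epsilon$.

From now on, constants may depend on $\epsilon$. By Lemma~\ref{lem:init}, the conditional density of $\hat\alpha_0=\alpha(\theta^{(0)})/\sigma$ is at most $Ce^{-c\|\hat\alpha_0\|^2}$. The zero set of $\Delta$ has measure zero. So for some $R$, with probability at least $1-\epsilon$, all previous events hold and
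\[
\|\hat\alpha_0\|\le R/2,\qquad \Delta(\hat\alpha_0)\ge2/R .
\]
Since $\beta(\theta^{(0)})=0$, we then have $s_0\le C\sigma$.

\textbf{Step 2: the lower bound.} For $k=1$ use Theorem~\ref{thm:lower}. For $k\ge2$ let $t_*$ be the first time with $\ell_t>\sigma$. Up to that time $s_t\le C\sigma$, so $G_t\le C\sigma^{k+1}<\delta$ by \eqref{eq:Gupper}. Thus $T_\delta\ge t_*$, and \eqref{eq:energy} gives $\eta t_*\ge c\sigma^{1-k}$.

\textbf{Step 3: an initial gain.} Let $\delta_1>0$ be a small constant. Suppose that $G_t\le\delta_1\sigma^{k+1}$ for all $t\le\bar t=\lfloor\sigma^{1-k}/\eta\rfloor$. By \eqref{eq:energy}, $\ell_t\le\sqrt{2\delta_1}\,\sigma$ for these $t$. Write $z(\theta^{(t)})=(\alpha_t,\beta_t)$. For small $\delta_1$, the vector $\alpha_t/\sigma$ satisfies the hypotheses of Lemma~\ref{lem:readout}, and $\|\beta_t\|\le\sigma$. Concavity in $\beta$ gives
\[
(c_R-\delta_1)\sigma^{k+1}\le\cG(\alpha_t,\beta')-\cG(\alpha_t,\beta_t)\le(C_R+1)\sigma\|\nabla\cG(\alpha_t,\beta_t)\| .
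\]
For $\delta_1\le c_R/2$ this implies $\gamma_t\ge c_1\sigma^k$, with $c_1$ independent of $\delta_1$. Then \eqref{eq:descent} gives $G_{\bar t}\ge c_1^2\sigma^{k+1}/4$, a contradiction if $\delta_1<c_1^2/4$.

Let $t_1\le\bar t$ be the first time with $G_t>\delta_1\sigma^{k+1}$. Applying \eqref{eq:energy} at time $t_1-1$ and then \eqref{eq:white}, we get
\begin{equation}\label{eq:t1}
\eta t_1\le\sigma^{1-k},\qquad G_{t_1}\ge c\sigma^{k+1},\qquad s_{t_1}\le C\sigma .
\end{equation}
By \eqref{eq:Gupper}, also $s_{t_1}\ge c\sigma$. Since $T_\delta\le T_{\delta_0}$, it remains to bound $T_{\delta_0}$.

\textbf{Step 4: escape when $k\ge2$.} For $t_1\le t<T_{\delta_0}$ put $x=(s_{t+1}-s_t)/s_t\le0.1$. By \eqref{eq:descent} and \eqref{eq:two},
\[
G_{t+1}\ge G_t+0.99\,x\,s_t\gamma_t\ge(1+2.8x)G_t\ge(1+x)^{5/2}G_t .
\]
So $G_t/s_t^{5/2}$ is nondecreasing. By \eqref{eq:t1} it is at least $c\sigma^{k-3/2}$. Using \eqref{eq:two} again,
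\[
s_{t+1}-s_t=\eta\gamma_t\ge c\eta\sigma^{k-3/2}s_t^{3/2},\qquad\text{hence}\qquad s_t^{-1/2}-s_{t+1}^{-1/2}\ge c\eta\sigma^{k-3/2}.
\]
Summing gives $\eta(T_{\delta_0}-t_1)\le C\sigma^{3/2-k}s_{t_1}^{-1/2}\le C\sigma^{1-k}$.

\textbf{Step 5: escape when $k=1$.} The Hessian $\nabla^2\widetilde\cG(0)=M^{1/2}\nabla^2\cG(0)M^{1/2}$ is a well-conditioned congruence of a fixed matrix. Its nonzero eigenvalues therefore have modulus in a fixed interval $[c_0,C]$. Let $p_t$ and $p_t^-$ be the norms of the projections of $\zeta_t$ onto its positive and negative eigenspaces. For $t<T_{\delta_0}$, \eqref{eq:white} and \eqref{eq:descent} give
\begin{gather*}
p_{t+1}\ge(1+\eta c_0)p_t-C_0\eta s_t^2,\qquad p^-_{t+1}\le(1-\eta c_0)p^-_t+C_0\eta s_t^2,\\
s_{t+1}\le s_t+C_0\eta(p_t+p_t^-+s_t^2).
\end{gather*}
So $\tilde s_t=s_t+C_0p_t^-/c_0$ satisfies $\tilde s_{t+1}\le\tilde s_t+C_1\eta(p_t+s_t^2)$. Since $G_t\le C(p_t^2+s_t^3)$, \eqref{eq:t1} gives $p_{t_1}\ge c\sigma\ge\xi\tilde s_{t_1}$ for some constant $0<\xi\le c_0/(4C_1)$.

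Put $s'=\xi\min\{1,c_0/(2C_0)\}$. If $p_t\ge\xi\tilde s_t$ and $s_t\le s'$, then $s_t^2\le\min\{1,c_0/(2C_0)\}p_t$. Hence
\[
p_{t+1}\ge(1+\eta c_0/2)p_t\ge p_t+2\xi C_1\eta p_t\ge\xi\tilde s_{t+1}.
\]
So $p_t$ grows geometrically while $s_t\le s'$. Since $p_t\le2s_t$, within $O(\eta^{-1}\log d)$ steps either $T_{\delta_0}$ is reached or $s_t>s'$. In the latter case \eqref{eq:length} gives $G_t\ge c$. From then on $\gamma_t\ge c$ by \eqref{eq:two}, so $T_{\delta_0}$ is reached in $O(1/\eta)$ further steps.
\end{proof}

\section{Proofs of Theorem~\ref{thm:decay} and Corollary~\ref{cor:worse}}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Put $\kappa_t=(1-\eta\lambda)^t$ and $\rho_t=\|\theta^{(t)}-\kappa_t\theta^{(0)}\|$. Then $\rho_0=0$ and
\begin{equation}\label{eq:rho}
\rho_{t+1}\le(1-\eta\lambda)\rho_t+\eta\|u_t\| .
\end{equation}
While $\rho_t\le1$ we have $\|f\|\le C\|U^{(t)}\|\le C\rho_t$. It suffices to prove $\sup_t\rho_t=\tO(\sigma)$.

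\emph{Case 1.} Condition on all initial weights except the query matrices. Each entry of $A(\kappa_t\theta^{(0)},0)$ is then a centered Gaussian with standard deviation at most $C\kappa_t\sigma$. Since $\sum_t\kappa_t<\infty$, Markov's inequality gives
\[
\omega_*:=\sup_t\omega(\kappa_t\theta^{(0)})\le\sigma\log d
\]
with probability $1-o(1)$. Let $D_t=\omega_*+\max_{s\le t}\rho_s$. While $D_t\le1$, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:gradwd}
C_u\|\nabla\cL(\theta^{(t)})\|\le C_2(\kappa_t+D_t)D_t
\end{equation}
for a constant $C_2$. In particular $D_{t+1}\le(1+2C_2\eta)D_t$.

Let $t_0$ be the first time with $C_2\kappa_t\le\lambda/4$. It does not depend on $d$, so
\[
\bar D:=\max\{2,4C_2/\lambda\}\,D_{t_0}=O(\sigma\log d).
\]
For large $d$ we have $\bar D\le1$ and $C_2\bar D\le\lambda/4$. Suppose that $t\ge t_0$ and $D_t\le\bar D$. The right side of \eqref{eq:gradwd} is at most $2C_2D_{t_0}\le\lambda\bar D/2$ before time $t_0$. It is at most $\lambda\bar D/2$ from time $t_0$ to time $t$. Thus $\|u_t\|\le\lambda\bar D/2\le\lambda(\bar D-\omega_*)$. Now \eqref{eq:rho} gives $\rho_{t+1}\le\bar D-\omega_*$. By induction $D_t\le\bar D$ for all $t$.

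\emph{Case 2.} Suppose that $\rho_s\le\sigma$ for all $s\le t$. By \eqref{eq:gain},
\[
U^{(s+1)}=\big((1-\eta\lambda)I-\eta\mathcal H_s\big)U^{(s)}+\eta\Gamma(\theta^{(s)}).
\]
Here $\mathcal H_s$ is the Hessian of $U\mapsto\EE\psi(Uh)$ averaged over the segment from $0$ to $U^{(s)}$, so $0\preceq\mathcal H_s\preceq CI$. For small $\eta_0$ the operator in parentheses has norm at most $1-\eta\lambda$. Lemma~\ref{lem:key} then gives $\|U^{(s)}\|=\tO(\sigma^k)/\lambda$ for $s\le t+1$. The gradient in the other weights is at most $C\|U^{(s)}\|$. Applying \eqref{eq:rho} to those weights, we get $\rho_{t+1}=\tO(\sigma^k)/\lambda^2$. This is at most $\sigma$ under the stated condition on $\lambda$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worse}]
Fix $\eta\le\eta_0$. Theorem~\ref{thm:sharp} gives $d_1$ and a finite $T$ such that, at $\lambda=0$, the inequality $\min_{t\le T}\cL(\theta^{(t)})<\log K-\delta_0$ has probability at least $1-\epsilon/2$. Its left side is continuous in $\lambda$. By Fatou's lemma the probability is at least $1-\epsilon$ for all small $\lambda>0$. Fix such a $\lambda$ and apply case 1 of Theorem~\ref{thm:decay}.
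\end{proof}

\section{Proof of Proposition~\ref{prop:bias}}

Since $U^{(0)}=0$, the first step changes only $U$, to $\eta\Gamma$. By \eqref{eq:gain}, $G_1\ge(\eta-C\eta^2)\|\Gamma\|^2$. It suffices to bound the Gram matrix of the vectors $h(X)$, $X\in\cX$, below by $cI$.

The RoPE logits of the first layer are $o(1)$. After the first attention update, the state at the query is therefore
\[
v(X)=e_\star+\sum_aw_a(X)\sum_gW_O^gW_V^g\cN(e_a)+o(1),\qquad w_a(X)=\frac{\sum_{j:x_j=a}2^j}{\sum_j2^j}.
\]
The numbers $w_a(X)$ determine $X$. The vectors $e_\star$ and $\sum_gW_O^gW_V^g\cN(e_a)$ are asymptotically orthogonal, with positive limiting norms. Hence the Gram matrix of the $\cN(v(X))$ converges to that of pairwise non-parallel nonzero vectors $v_X$. The Gram matrix of the activations $\sigma\phi(\sqrt d\,W_1\cN(v(X)))$ then converges to the matrix with entries $4\,\EE_\xi[\phi(\la\xi,v_X\ra)\phi(\la\xi,v_{X'}\ra)]$, where $\xi$ is standard Gaussian.

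This matrix is positive definite, by a classical argument for ridge functions. Suppose $\sum_Xc_X\phi(\la\xi,v_X\ra)\equiv0$ and fix $X$. For each $X'\ne X$, differentiate in a direction orthogonal to $v_{X'}$ but not to $v_X$. This leaves $c_X\phi^{(|\cX|-1)}\equiv0$, so $c_X=0$.

This feed-forward update and every later update has the form $Wu(X)$. The Gaussian matrix $W$ is independent of the current states and of the bounded vectors $u(X)$. Each update therefore adds the Gram matrix of the $u(X)$, up to $o(1)$, to the Gram matrix of the query states. The lower bound persists through all layers. The final normalization multiplies each state by a scalar bounded below. \qed

\section{Auxiliary Lemmas}

We use two classical results of \citet{loj}; see also \citet{bm} and \citet{kmp}.

\begin{lemma}\label{lem:loj}
\begin{enumerate}[leftmargin=*]
\item If $\cG$ is real analytic near $0$ and $\cG(0)=0$, there are $c>0$ and $\vartheta\in[1/2,1)$ with $\|\nabla\cG\|\ge c|\cG|^\vartheta$ near $0$.
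\item If $0$ is in the closure of a semianalytic set $E$, there is an analytic curve $z(t)$ with $z(0)=0$ and $z(t)\in E$ for all small $t>0$.
\end{enumerate}
\end{lemma}

The next lemma assumes only an upper bound on $\cG$. The function may have negative terms of lower order.

\begin{lemma}\label{lem:euler}
Let $\cG$ be real analytic near $0$, with $\cG(0)=0$ and $\cG(z)\le C\|z\|^3$. For every $\xi>0$, all sufficiently small $z$ with $\cG(z)>0$ satisfy
\[
3\cG(z)\le\la z,\nabla\cG(z)\ra+\xi\|z\|\|\nabla\cG(z)\| .
\]
\end{lemma}

\begin{proof}
The points with $\cG>0$ that violate the inequality form a semianalytic set. Suppose that $0$ is in its closure, and take a curve $z(t)$ as in Lemma~\ref{lem:loj}. Write $z(t)=t^pv+O(t^{p+1})$ with $v\ne0$, and $\cG(z(t))=bt^q+O(t^{q+1})$ with $b>0$. The upper bound on $\cG$ forces $q\ge3p$. Along the curve,
\[
tz'(t)/p=z+O(t\|z\|),\qquad \la tz'(t)/p,\nabla\cG\ra=(q/p+O(t))\,\cG .
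\]
These identities first give $\cG=O(\|z\|\|\nabla\cG\|)$. They then give
\[
3\cG\le(q/p)\,\cG=\la z,\nabla\cG\ra+O(t\|z\|\|\nabla\cG\|),
\]
which is a contradiction for small $t$.
\end{proof}

\begin{lemma}\label{lem:sign}
The sign of a uniform permutation of $n\ge2$ tokens has order exponent $\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
Counts of weight zero are constant, and a pattern of weight $p\ge1$ mentions at most $2p$ tokens. A product of total weight below $\lfloor n/2\rfloor$ therefore depends on the positions of at most $n-2$ of the tokens. Swapping two others preserves the product and reverses the sign. So the product is uncorrelated with the label.

Conversely, fix an input $X$ and consider the patterns $(x_i;(n+1-2i,x_{n+1-i}))$ for $i\le\lfloor n/2\rfloor$. The first forces its two tokens to the ends of the permutation, the second forces the next pair, and so on. The product of their counts is the indicator of $X$, which is correlated with the label.
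\end{proof}

\end{document}
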